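# Continuous Markov Bridges with Gaussian-Mixture Two-Time Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Chertkov's Linear Quadratic – Gaussian Mixture – Path Integral Diffusion (LQ-GM-PID) carries a point to a Gaussian mixture, and its joint law at any two positive times is again a finite Gaussian mixture. We determine which other dynamics have this property. A Markov process with continuous paths on a compact time interval has nondegenerate finite Gaussian mixtures as all its two-time laws if and only if it is a Gauss–Markov process reweighted, at finitely many times, by finite positive sums of exponentials of quadratics. We call these weights gates. No stochastic differential equation, reference process, or uniform bound on the number of components is assumed.

It follows that no such process joins a nondegenerate Gaussian to a non-Gaussian mixture. For almost every target with two or more components there is exactly one gate. A finite-energy diffusion of this kind, with additive noise and a point source, then consists of an LQ-GM-PID bridge with measurable coefficients followed by linear dynamics. A mixture source can be joined to such a target exactly when both are orientation-preserving linear images of one mixture, up to independent Gaussian noise.

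## I. Introduction

The drift of a bridge diffusion usually has to be learned. Chertkov [1] isolated a class in which it can be written down. The base drift is linear, the guide potential is quadratic, the source is a point, and the target is a Gaussian mixture (GM). A Riccati cascade then gives the marginal of $X_t$ and the *look-up law* of $X_T$ given $X_t$. Their product, the joint density of $(X_t,X_T)$, is a GM. The same calculation applies to any two positive times.

That paper lists the restrictions of the class as its main limitation, and it treats a spread-out source by sampling. This suggests a converse question: *if the dynamics may be arbitrary, which continuous Markov processes have Gaussian-mixture laws at all pairs of times?*

The answer is a class only slightly larger than LQ-GM-PID. An LQ-GM-PID bridge is a Gauss–Markov process reweighted by a function of its terminal state. The only further freedom is to place weights of the same kind at finitely many other times.

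Pairs of times are the right level for the question. One-time marginals impose little, since mixture flows with Gaussian components are easily realized by diffusions [3,6]. At the level of pairs, the difficulty is that the mixture labels for different pairs need not be related in any way. We have to prove that they come from one label attached to the whole path.

**What the classification gives.** Within the processes whose two-time laws are GMs, it shows that:

- the point source of [1] cannot be replaced by a nondegenerate Gaussian unless the target is Gaussian;
- over a linear base drift, the guide potential must be quadratic;
- for almost every target, the admissible mixture sources have an explicit description.

## II. Related work

**Closed-form mixture bridges.** LQ-GM-PID [1] extends Harmonic Path Integral Diffusion [2]. Ganguly, Rapakoulias and Tsiotras [3] and Del Moral, Jasra and Zhao [4] join two mixtures by mixing Gaussian bridges between their components. The mixed path law is in general not Markov, and its Markov projection [3] is guaranteed to keep only the one-time marginals, as in the mixture diffusions of Brigo and Mercurio [6]. Korotin, Gushchin and Burnaev [5] take a Schrödinger potential to be a GM. These works construct solvable examples. We know of no earlier classification.

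**Characterizations of Markov processes.** Doob [8] identified the continuous stationary Gauss–Markov processes as Ornstein–Uhlenbeck processes. Benjamini and Lee [9] showed that a time-homogeneous diffusion on the line with unit noise, bounded smooth drift and Brownian bridges has constant drift or the hyperbolic-tangent drift of Beneš [11]. Fitzsimmons [10] showed, under duality hypotheses, that time-homogeneous Markov processes with the same bridges are Doob transforms of one another. In [9,10] a reference process and the equality of bridges are hypotheses. Here both have to be derived, and the equality can fail across a gate.

**Borrowed tools.** Weights at intermediate times appear in Gaussian-sum filtering [7] and in multi-marginal entropy minimization [12], so the sufficiency half of Theorem 1 is elementary and familiar. Combining Itô's formula with the linear independence of exponential polynomials follows Filipović's analysis of term-structure families [13]. Gaussian-valued martingales are familiar from Kalman filtering and Eldan's stochastic localization [14]. Lemma 8 is a variant of Ritt's quotient theorem [15], for which higher-order versions exist [16]. We derive the form we need from Ritt's.

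## III. Contributions

1. **The classification (§IV, App. A).** We identify all continuous Markov processes in $\mathbb R^d$ with nondegenerate GM two-time laws, and bound the number of gates sharply.
2. **A converse to LQ-GM-PID (§V, App. B).** For a point source, additive noise, finite energy and almost every target, the only extension of [1] is to finish the bridge early and continue linearly.
3. **A criterion for two mixture endpoints (§V, App. B).** For almost every target, we determine the GM sources from which such a process exists.

**Scope.** The results concern exact, finite mixtures with positive weights. They do not restrict approximations or other kinds of closed form.

## IV. The gated class

**Terms and mixtures.** A *term* is a function $ce^{q}$, where $c>0$ and $q$ is a real polynomial of degree at most two with $q(0)=0$. Let $\mathcal E$ be the ring of real linear combinations of terms, and let $\mathcal E^+$ be the set of nonempty finite sums of terms. Write $|F|$ for the number of distinct exponents $q$ in $F$. A GM is a probability density in $\mathcal E^+$. Its normalized terms are nondegenerate Gaussians, called its *components*.

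**The processes.** Let $(X_t)_{0\le t\le T}$ take values in $\mathbb R^d$ and have law $\mathbb P$. We call it *pairwise-GM* if it is Markov, has continuous paths, and $(X_s,X_t)$ has a GM density $p_{st}$ for all $s<t$. We write $p_t$ for the marginals.

A *Gauss–Markov law* is a pairwise-GM law that is Gaussian. For its covariance function, the Markov property reads

$$C(s,u)=C(s,t)\,C(t,t)^{-1}C(t,u),\qquad s\le t\le u. \tag{1}$$

Together with continuity, this gives $\det C(s,t)>0$.

**One-dimensional check.** Reweight Brownian motion started at $0$ by $\cosh(\lambda X_{\tau_1})\cosh(\lambda X_{\tau_2})$, where $\lambda>0$ and $0<\tau_1<\tau_2$. By the Cameron–Martin formula, the result is a mixture of four Brownian motions indexed by signs $\epsilon_1,\epsilon_2$. Their means are

$$\lambda\epsilon_1\min(t,\tau_1)+\lambda\epsilon_2\min(t,\tau_2),$$

and their weights are proportional to $e^{\epsilon_1\epsilon_2\lambda^2\tau_1}$. The mixture is Markov because its density is a product over times. Its marginal has three components for $0<t\le\tau_1$ and four afterwards. So it attains both bounds in (3) below.

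**Theorem 1 (Classification).** *A process on $[0,T]$ is pairwise-GM if and only if*

$$d\mathbb P=\prod_{i=1}^n g_i(X_{\tau_i})\,d\mathbb G \tag{2}$$

*for a Gauss–Markov law $\mathbb G$, an integer $n\ge0$, times $0\le\tau_1<\dots<\tau_n\le T$, and gates $g_i\in\mathcal E^+$ with $|g_i|\ge2$. In that case, for every $t$,*

$$1+\sum_{i=1}^n\bigl(|g_i|-1\bigr)\ \le\ |p_t|\ \le\ \prod_{i=1}^n|g_i|. \tag{3}$$

Choosing one term from each gate gives a Gauss–Markov law. Thus $\mathbb P$ is a finite mixture of such laws, which we call its *path components*.

**The proof in five steps.**

1. By Baire's theorem, every time interval contains one on which some look-up law has continuous parameters.
2. The look-up law is a martingale, and each of its Gaussian pieces is locally a martingale too. This produces a Gaussian reference on that interval.
3. A division theorem then shows that all finite-dimensional laws at a dense set of times are GMs.
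4. Hence $\mathbb P$ is a mixture, possibly infinite, of continuous Gaussian laws.
5. Splicing the past of one of these laws to the future of another confines them all to finitely many curves. They can change curves only at finitely many times, and the gates sit at those times.

**What each hypothesis does.** The conclusion fails if any one of them is dropped.

- *Two times.* The diffusion $dX=\tanh\bigl(tX/(1+t)\bigr)dt+dW$ with $X_0\sim\mathcal N(0,1)$ has marginals $\frac12\mathcal N(t,1+t)+\frac12\mathcal N(-t,1+t)$. These are incompatible with (3).
- *Continuous paths.* Resample a stationary Ornstein–Uhlenbeck process from its invariant law at Poisson times. Then $|p_t|=1$ and $|p_{st}|=2$.
- *Markov property.* See §VI B.
- *Densities.* Run one bridge of [1] backward into a point and another forward from it. This joins any GM to any other.

## V. Consequences for bridge design

The proofs are in App. B.

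**Corollary 2.** *A pairwise-GM process is Gaussian if one of its marginals is Gaussian, or if $p_t$ does not depend on $t$.*

Thus neither a Gaussian source nor a stationary Langevin sampler can serve a non-Gaussian target within this class.

**Prime targets.** Call a GM $p$ with $|p|\ge2$ *composite* if

$$p=(FH)*\mathcal N(0,S)$$

for some $S\succeq0$ and some $F,H\in\mathcal E^+$ with $|F|,|H|\ge2$. Otherwise call it *prime*.

**Proposition 3.** *For every $M\ge2$, Lebesgue-almost every choice of $M$ means and covariances gives a prime GM, whatever the weights. Every two-component GM is prime. So is every GM with $M\ge2$ equal covariances whose set of means is not a sumset $A+B$ with $|A|,|B|\ge2$. A pairwise-GM process with prime $p_T$ has exactly one gate.*

**A point source.** From here on, $\kappa_t$ is a measurable scalar function bounded above and away from zero.

**Theorem 4 (Converse to LQ-GM-PID).** *Let $X$ be a Markov solution of $dX=b_t(X)dt+\sqrt{\kappa_t}\,dW$ with $X_0=x_0$ and $\mathbb E\int_0^T|b_t(X_t)|^2dt<\infty$. Suppose $p_{st}$ is a GM for all $0<s<t\le T$. Then (2) holds with all $\tau_i>0$, where $\mathbb G$ is the law of a linear equation*

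$$dX=(\sigma_tX+r_t)\,dt+\sqrt{\kappa_t}\,dW,\qquad X_0=x_0,$$

*with measurable coefficients. If $p_T$ is prime, then $n=1$.*

Suppose there is one gate, at time $\tau$, and let $G_{st}$ be the transition density of $\mathbb G$. The drift is $\sigma_tx+r_t$ after $\tau$. Before $\tau$ it has the additional part

$$\kappa_t\nabla_x\log\int p_\tau(y)\,\frac{G_{t\tau}(x,y)}{G_{0\tau}(x_0,y)}\,dy .$$

This is the ratio formula of [1] with horizon $\tau$, with the quadratic potential absorbed into the affine drift.

**A mixture source.**

**Theorem 5.** *Let $p^{(\mathrm{in})}$ be a GM and $p^{(\mathrm{tar})}$ a prime GM. A pairwise-GM process with these endpoint laws exists if and only if they are the laws of $L_0Y+Z_0$ and $L_1Y+Z_1$. Here $Y$ has a GM law, $\det L_0,\det L_1>0$, and $Z_0,Z_1$ are possibly degenerate Gaussian vectors independent of $Y$.*

In particular, the two endpoints must have the same number of components and the same weights.

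**The guide potential.** Let $\mathbb Q$ be the law of $dX=\sigma_tX\,dt+\sqrt{\kappa_t}\,dW$ with $\sigma$ bounded. Path Integral Diffusion with a potential $V$ produces a probability law of the form

$$d\mathbb P=h_0(X_0)\,e^{-\int_0^TV_t(X_t)dt}\,h_1(X_T)\,d\mathbb Q. \tag{4}$$

**Theorem 6.** *Suppose $V$ is continuous on $[a,b]\times\mathbb R^d$ and one law of the form (4) is pairwise-GM on $[a,b]$, where $a<b$. Then $V_t$ is a polynomial of degree at most two for every $t\in[a,b]$.*

## VI. Worked demonstrations

### A. Splitting and merging

**Setup.** Reweight Brownian motion started at $0$ by the single gate $\cosh(\lambda X_\tau)$, with $\lambda^2\tau>1$ and $\lambda^2\tau^2<T$.

**Result.** The drift is $\lambda\tanh(\lambda x)$ before $\tau$ and zero afterwards. The marginal $\frac12\sum_\pm\mathcal N(\pm\lambda\min(t,\tau),t)$ is bimodal exactly for $\lambda^{-2}<t<\lambda^2\tau^2$.

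**Reading.** The cloud splits and then merges again. Its bridges across $\tau$ are not Gaussian, so it is not an LQ-GM-PID. Interior gates therefore do enlarge the class.

### B. Two entrances and two exits

**Setup.** Experiment E2 of [1] has two equally weighted entrances with a common covariance, and two such exits. It attaches a point-source bridge to each sampled starting point.

**Result.** If the starting point is drawn from the exact source law, this construction has GM two-time laws and independent endpoints. It is not Markov, since in Theorem 1 every component has an invertible endpoint cross-covariance. A pairwise-GM process with the same endpoints does exist: in Theorem 5, take $Y\sim\frac12\sum_\pm\mathcal N((0,\pm\frac12),\varepsilon I)$ with $\varepsilon$ small. If the entrance weights are changed to $0.6$ and $0.4$, none exists.

**Reading.** For mismatched endpoints, no choice of drift or noise restores both the Markov property and GM two-time laws.

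## VII. Discussion

Once the Markov property and GM two-time laws are required, the linear–quadratic structure of [1] is forced. The remaining design variables are the linear dynamics and the gates, and a prime target leaves room for only one gate. Hierarchical targets can admit more. The branch–local target of experiment H1 in [1] is composite when both levels are nontrivial, and its two blocks can be gated at different times.

Two questions remain open. For composite targets, Theorem 1 describes all processes, but we have no endpoint criterion as explicit as Theorem 5. With jumps, the resampling example shows that the class is larger, and we have not classified it.

## Appendix A: Proof of Theorem 1

### A.1 Conventions, sufficiency and the count

We use two standard facts.

**(L)** Exponentials of distinct complex polynomials vanishing at $0$ are linearly independent over the polynomials. Applied to characteristic functions, this shows that a finite mixture of possibly degenerate Gaussians determines its components and weights [17]. In particular, a marginal of a component is a component of the marginal.

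**(I)** Call a term in $(x,y)\in\mathbb R^d\times\mathbb R^d$ *regular* if the bilinear part of its exponent is invertible. For a Gaussian density, this means that the cross-covariance is invertible. Where it converges, integration against a regular term sends terms to terms. It keeps non-proportional terms non-proportional, by uniqueness of the Laplace transform.

Assume (2). The product form gives the Markov property, and expanding the product shows that $p_{st}$ is a GM. The marginal $p_t$ is obtained from a term by multiplying by gates and integrating against regular transition densities, working towards $t$ from both ends. By (I), the integrations preserve the number of terms.

For $F,H\in\mathcal E^+$, the exponents of $FH$ form a sumset in a real vector space. Hence

$$|F|+|H|-1\le|FH|\le|F|\,|H|,$$

which proves (3). In the rest of this appendix, $X$ is pairwise-GM.

### A.2 A Gaussian reference on a dense set of times

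Call an open interval *free* if, for all $s<t$ in it,

$$p_{st}(x,y)=\varphi_s(x)\,G_{st}(x,y)\,\psi_t(y),\qquad p_t=\varphi_t\psi_t. \tag{5}$$

Here $\varphi_t,\psi_t\in\mathcal E^+$, and the $G_{st}$ are regular terms satisfying the Chapman–Kolmogorov equation. Taking marginals in (5) gives $\varphi_t=\int\varphi_sG_{st}\,dx$ and $\psi_s=\int G_{st}\psi_t\,dy$.

**Lemma 7.** *Every open subinterval of $[0,T]$ contains a free interval.*

*Proof.* Fix $u$ in the given interval.

**Step 1: continuous parameters.** Suppose $t_k\to t<u$ and $|p_{t_ku}|\le N$. The laws converge weakly. Along a subsequence the weights converge, and the components with positive limiting weight are tight and converge to Gaussians. By (L), these limits are the components of $p_{tu}$. So $|p_{tu}|\le N$, and if equality holds, all parameters converge up to ordering.

Thus $t\mapsto|p_{tu}|$ is lower semicontinuous. By Baire's theorem, it is bounded on a subinterval of any given interval, and the set where it attains its maximum there is open. On an interval in that set, the components and weights can be labelled continuously.

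Next, $p_{tu}$ has a regular component when $t$ is close to $u$. Let $\delta^2$ be the least covariance eigenvalue among the components of $p_u$. Under a non-regular component, there is a unit vector $v$ such that $v\cdot X_u$ is independent of $X_t$, and its variance is at least $\delta^2$. Such a component gives the event $|X_u-X_t|\le\delta/2$ probability at most $(2\pi)^{-1/2}$. By path continuity, this cannot hold for all components.

We therefore find a compact interval $J$, to the left of $u$ in the given interval, on which

$$\frac{p_{tu}(y,z)}{p_t(y)}=\sum_{j=1}^m\rho_j(t,y)\,\mathcal N\bigl(z;R_j(t)y+c_j(t),\Sigma_j(t)\bigr) \tag{6}$$

has continuous parameters and $R_1$ is invertible. Shrink $J$ so that any two triples $(R_j,c_j,\Sigma_j)$ agree everywhere or nowhere, and merge those that agree. For $t\in J$, replace $X_t$ by $R_1(t)X_t+c_1(t)$. Then $R_1=I$ and $c_1=0$.

**Step 2: each piece is locally a martingale.** Let $\theta=(w_j,m_j,\Sigma_j)_{j\le m}$, with unconstrained weights, and put

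$$\chi(\xi;\theta)=\sum_jw_je^{i\xi\cdot m_j-\xi^\top\Sigma_j\xi/2}.$$

Let $\theta(t,y)$ be the parameter of (6). Choose $t^0$ inside $J$, and then $y^0$, so that the $m$ Gaussians in (6) are distinct.

By (L), the differential of $\theta\mapsto\chi(\cdot\,;\theta)$ is injective at $\theta(t^0,y^0)$. Hence finitely many of the functions $\operatorname{Re}\chi(\xi;\cdot)$ and $\operatorname{Im}\chi(\xi;\cdot)$ form a chart there. Shrink $J$ and choose an open ball $O\ni y^0$ so that $\theta(J\times\bar O)$ lies in this chart and the Gaussians stay distinct.

By the Markov property,

$$\chi(\xi;\theta(t,X_t))=\mathbb E[e^{i\xi\cdot X_u}\mid\mathcal F_t].$$

This is a bounded continuous martingale. So $\theta(t,X_t)$ is a continuous semimartingale on every stochastic interval during which $X\in\bar O$.

Apply Itô's formula on such an interval. The finite-variation part of $d\chi$ has the form $\sum_je^{i\xi\cdot m_j-\xi^\top\Sigma_j\xi/2}\,dP_j(\xi)$, where each $dP_j$ is a polynomial in $\xi$ with measures as coefficients. This part vanishes. Take densities with respect to a common dominating measure, first for rational $\xi$ and then for all $\xi$ by continuity. Fact (L) gives $dP_1=0$.

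Write $w=\rho_1(t,X_t)$ and $\Lambda=i\xi\cdot X-\frac12\xi^\top\Sigma_1\xi$, and mark finite-variation parts by $\mathrm f$. Then

$$0=dP_1=dw^{\mathrm f}+w\,d\Lambda^{\mathrm f}+\tfrac12w\,d\langle\Lambda,\Lambda\rangle+d\langle w,\Lambda\rangle .$$

The part of degree four in $\xi$ shows that $\Sigma_1$ has no martingale part. The parts of degree two, one and zero then give

$$d\langle X\rangle=-d\Sigma_1,\qquad w\,dX^{\mathrm f}+d\langle w,X\rangle=0,\qquad dw^{\mathrm f}=0. \tag{7}$$

Set $A_t=-\Sigma_1(t)$, a continuous deterministic function. Near each time of $J$, the path stays in $O$ with positive probability. So $A$ is nondecreasing on $J$.

For $f\in C_c^\infty(O)$, the process

$$\rho_1(t,X_t)f(X_t)-\tfrac12\int^t\rho_1(r,X_r)\operatorname{tr}\bigl(\nabla^2f(X_r)\,dA_r\bigr) \tag{8}$$

is a martingale on $J$. Indeed, by (7) it is a local martingale from each entrance into $\operatorname{supp}f$ until the next exit from $O$. There are almost surely finitely many such intervals, the process is constant between them, and it is bounded.

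**Step 3: from $O$ to all of $\mathbb R^d$.** Fix $s\in J$ and $\xi\in\mathbb R^d$. For $r\ge s$ in $J$, define

$$v_r(y)\,dy=\mathbb E\bigl[e^{i\xi\cdot X_s}\rho_1(r,X_r);\,X_r\in dy\bigr].$$

The function $v_r/\rho_1(r,\cdot)$ is a convex combination of functions

$$\mathcal N(y;m,C)\,e^{i\xi\cdot(Ky+k)-\xi^\top S\xi/2},\qquad S\succeq0.$$

Here $\mathcal N(m,C)$ is a component of $p_r$, and $\mathcal N(Km+k,KCK^\top+S)$ is a component of $p_s$. By Step 1, the components of $p_r$, $r\in J$, range over a compact set of nondegenerate Gaussians. Hence $K$, $k$ and $S$ are bounded, however large $|p_{sr}|$ may be.

Also, $\rho_1(r,\cdot)$ is a ratio of entire functions that vary continuously in $r$, and its denominator $p_r$ is positive on $\mathbb R^d$. So each real point has a complex neighbourhood on which all the $v_r$ are holomorphic and uniformly bounded. They are weakly continuous in $r$, and hence continuous together with their derivatives.

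By (8),

$$v_t-v_s=\tfrac12\int_s^t\operatorname{tr}(\nabla^2v_r\,dA_r)$$

on $O$. Both sides are real-analytic, so the identity holds on $\mathbb R^d$. Since $|v_r|\le p_r$, we may take Fourier transforms and solve the resulting linear equation:

$$\hat v_t(\eta)=\hat v_s(\eta)\,e^{-\eta^\top(A_t-A_s)\eta/2}.$$

As $\xi$ and $\eta$ are arbitrary,

$$\rho_1(t,y)\,p_{st}(x,y)=\rho_1(s,x)\,p_s(x)\,\mathcal N(y;x,A_t-A_s).$$

The left side is a density, which forces $A_t-A_s\succ0$. This is (5) with $\varphi=\rho_1p$ and $\psi=1/\rho_1$. Freezing one variable shows that $\varphi_t,\psi_t\in\mathcal E^+$ for $t$ inside $J$. The form (5) survives the return to the original coordinates. ∎

Fix a maximal disjoint family of free intervals, together with their data (5). Its union $\mathcal D$ is dense in $[0,T]$.

### A.3 Division in $\mathcal E$

Ritt's theorem [15] concerns finite sums $\sum c_ke^{b_k\zeta}$ with complex constants $b_k,c_k$. It states that if the quotient of two such sums is entire, then it is such a sum.

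**Lemma 8.** *If $F,H\in\mathcal E$, $H\ne0$, and $F/H$ extends to an entire function, then $F/H\in\mathcal E$.*

*Proof.* We use the following remark twice. Suppose $F=HQ$, and the exponents of $F$ and $H$ lie in an additive group. Then, by (L), deleting from $Q$ all exponents outside that group preserves the identity.

*Reduction to one variable.* The exponents of $F$ and $H$ generate a countable group. Choose a real point $v$ at which none of its nonzero elements vanishes. Restriction to the line $\zeta v$ is injective on this group. By the remark, a factorization on the line lifts to the whole space.

In one variable, let $\mathcal L\subset\mathcal E$ be the subring with linear exponents. Write $F=\sum_aF_ae^{a\zeta^2}$ with $F_a\in\mathcal L$, and similarly for $H$. After multiplying by terms, the least index $a$ is $0$ in both. Let $w$ be the largest index in $H$.

*Case $w=0$.* By Dirichlet's approximation theorem, there are $s_k\to\infty$ with $e^{ibs_k}\to1$ for every exponent $b\zeta$ of $H$ and $F_0$. Then, locally uniformly,

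$$F(\zeta+is_k)\to F_0(\zeta),\qquad H(\zeta+is_k)\to H(\zeta).$$

By the maximum principle on circles avoiding the zeros of $H$, the quotient $F_0/H$ is entire. Ritt's theorem, the remark, and taking real parts of the coefficients give $F_0/H\in\mathcal L$. Repeat with $F-F_0$.

*Case $w>0$.* Long division in the index $a$ gives $cF=QH+R$, where $0\ne c\in\mathcal L$, $Q\in\mathcal E$, and the indices of $R$ lie in $[0,w)$. The division terminates because each new index is an earlier one lowered by one of finitely many positive gaps.

The function $g=R/H$ is entire. As a quotient of entire functions of order at most two, it has order at most two. On every ray with $\operatorname{Re}\zeta\ne0$ and $\operatorname{Re}\zeta^2\ne0$, one exponential dominates $H$.

- If $\operatorname{Re}\zeta^2<0$, that exponential has index $0$. Then $g=O(e^{C|\zeta|})$, with $C$ independent of the ray.
- If $\operatorname{Re}\zeta^2>0$, it has index $w$. Then $g$ decays like a Gaussian.

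The Phragmén–Lindelöf principle, on sectors of opening less than $\pi/2$, shows that $g$ has exponential type. A function of exponential type that decays faster than every exponential along a ray is zero. So $F/H=Q/c$, and the first case applies. ∎

### A.4 Finite-dimensional laws

**Lemma 9.** *On an open subinterval of a free interval, let $\Psi_t(y,z)$ satisfy*

$$\Psi_s(x,z)=\int G_{st}(x,y)\,\Psi_t(y,z)\,dy$$

*almost everywhere for $s<t$. If every $\varphi_t\Psi_t$ is an integrable element of $\mathcal E^+$, then $\Psi_t\in\mathcal E^+$. The same holds with time reversed and $\psi$ in place of $\varphi$.*

*Proof.* The integral is a finite sum. Each summand is a term in $(x,z)$ times the Laplace transform of a positive function, evaluated at a linear function of $(x,z)$. It is finite almost everywhere, hence everywhere by convexity, and so it is entire. Lemma 8, applied to $(\varphi_s\Psi_s)/\varphi_s$, gives $\Psi_s\in\mathcal E$ for every $s$.

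It remains to check the signs. Fix $s_0<t$. Write $\Psi_t=\sum_\alpha\epsilon_\alpha\Psi^\alpha_t$, with non-proportional terms $\Psi_t^\alpha$ and $\epsilon_\alpha=\pm1$. Propagate the terms of $\varphi_{s_0}$ forward by $G$, so that $\varphi_s=\sum_i\varphi^i_s$.

The convex hull of the exponents of a product is the sum of the convex hulls of the exponents of its factors. So the exponent of each $\varphi^i_t\Psi^\alpha_t$ is a convex combination of exponents of $\varphi_t\Psi_t$. Its quadratic part is therefore negative definite, and the term is integrable. By Tonelli's theorem, $\Psi^\alpha_s=\int G_{st}\Psi^\alpha_t\,dy$ converges, and

$$\varphi_s\Psi_s=\sum_{i,\alpha}\epsilon_\alpha\,\varphi^i_s\Psi^\alpha_s,\qquad s_0<s<t. \tag{9}$$

Suppose the products indexed by $(i,\alpha)$ and $(i',\alpha')$ are proportional at two times $s<s'$. Let $\pi$ be the probability density proportional to $\varphi^i_s(x)G_{ss'}(x,y)\Psi^\alpha_{s'}(y,z)$, and define $\pi'$ likewise. They have the same $(x,z)$-marginal and the same $(y,z)$-marginal. Moreover, $\log(\pi/\pi')$ is a quadratic in $x$ plus a quadratic in $(y,z)$. Hence

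$$\int(\pi-\pi')\log(\pi/\pi')=0,$$

and $\pi=\pi'$. By (I), $(i,\alpha)=(i',\alpha')$.

So for all but finitely many $s$, no two products in (9) are proportional. The left side lies in $\mathcal E^+$, which forces every $\epsilon_\alpha=1$. ∎

By the Chapman–Kolmogorov equation and (5), Lemma 9 applies to $p_{st}/\varphi_s$ as $s$ varies, and to $p_{st}/\psi_t$ as $t$ varies. For $s\in\mathcal D$ and a term $e$ of $\varphi_s$, it then also applies to $e\,p_{st}/(\varphi_s\psi_t)$ as $t$ varies, because $e\,p_{st}/\varphi_s\le p_{st}$. Thus the following functions all lie in $\mathcal E^+$:

$$\frac{p_{st}}{\varphi_s}\quad(s\in\mathcal D),\qquad \frac{p_{st}}{\psi_t}\quad(t\in\mathcal D),\qquad \frac{p_{st}}{\varphi_s\psi_t}\quad(s,t\in\mathcal D).$$

Let $t_0<\dots<t_k$, with $t_1,\dots,t_{k-1}\in\mathcal D$. The joint density is the product of the consecutive pair densities divided by the interior marginals $\varphi_{t_i}\psi_{t_i}$. Therefore

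$$p_{t_0\dots t_k}=\prod_{i=1}^kF_i(x_{i-1},x_i),\qquad F_i\in\mathcal E^+. \tag{10}$$

This is a GM whose components are Markov chains.

### A.5 The mixing measure

Fix a countable dense set $\mathcal D_0\subset\mathcal D$. By (L), the mixing measures of (10) are consistent. Kolmogorov's theorem gives a probability measure $\mu$ on mean and covariance arrays indexed by $\mathcal D_0$, such that

$$\mathbb P=\int\mathbb G\,\mu(d\mathbb G)$$

on those coordinates. Paths are almost surely uniformly continuous on $\mathcal D_0$. So $\mu$-almost every $\mathbb G$ is the law of a continuous Gaussian process on $[0,T]$, and it has continuous mean and covariance.

For any $s<t$, repeat the construction on $\{s,t\}\cup(\mathcal D_0\cap[s,t])$. The resulting measure agrees with $\mu$ at a dense set of times, and hence on $[s,t]$. This proves:

**(P)** *For fixed $t_0<\dots<t_k$ with $k\ge1$ and interior times in $\mathcal D_0$, the marginal of $\mu$-almost every $\mathbb G$ at these times is a component of (10).*

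Call $\mathbb G$ *typical* if this holds for all such tuples in $\mathcal D_0\cup\{0,T\}$. A typical $\mathbb G$ is a Gauss–Markov law on any compact interval where $C(t,t)$ is invertible. Indeed, (1) extends by continuity, and every pair of times encloses a nondegenerate pair from $\mathcal D_0$. We have not yet excluded that $C(t,t)$ becomes singular at a time depending on $\mathbb G$.

### A.6 Finitely many gates

**A local reference.** Fix a time in $[0,T]$. By (P), some typical $\bar{\mathbb G}$ is nondegenerate at that time. It is then nondegenerate on a relative neighbourhood $[a,b]$, with $a,b\in\mathcal D_0\cup\{0,T\}$. On $[a,b]$, use the coordinates $\mathbb E_{\bar{\mathbb G}}[X_b\mid X_t]$. In them, $\bar{\mathbb G}$ has independent centred increments with covariances $A_t-A_s\succ0$, for a continuous function $A$.

**Splicing.** Let $\mathbb G$ be typical and $t\in\mathcal D_0\cap(a,b)$. By (10), $p_{atb}=F_1F_2$. The marginals of $\mathbb G$ and $\bar{\mathbb G}$ at $(a,t,b)$ are proportional to $e_1e_2$ and $\bar e_1\bar e_2$, where $e_i,\bar e_i$ are terms of $F_i$.

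The product $e_1\bar e_2$ is also proportional to a component. Under that component:

- $X_a$ given $X_t$ is distributed as under $\mathbb G$;
- $X_b-X_t$ is an independent $\mathcal N(0,A_b-A_t)$ increment;
- $(X_a,X_b)$ follows some component $\alpha$ of $p_{ab}$.

Write the mean of component $\alpha$ as $(m_\alpha,m'_\alpha)$ and its covariance as $\begin{pmatrix}P_\alpha&B_\alpha\\B_\alpha^\top&Q_\alpha+A_b\end{pmatrix}$. Removing the independent increment shows that $Q_\alpha+A_t\succ0$. It also shows that, under $\mathbb G$,

$$X_a\mid X_t=y\ \sim\ \mathcal N\bigl(m_\alpha+K_{\alpha,t}(y-m'_\alpha),\,S_{\alpha,t}\bigr), \tag{11}$$

where

$$K_{\alpha,t}=B_\alpha(Q_\alpha+A_t)^{-1},\qquad S_{\alpha,t}=P_\alpha-B_\alpha(Q_\alpha+A_t)^{-1}B_\alpha^\top .$$

**Tracks.** For invertible $B_\alpha$, the slope, intercept and covariance in (11) form a continuous curve on the interval where $Q_\alpha+A_t\succ0$. Call this curve *track* $\alpha$.

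Two distinct tracks meet at most once. Suppose they meet at $t<t'$. Subtracting the inverse slopes $(Q+A_t)B^{-1}$ at the two times shows that their matrices $B$ agree. Then so do $Q$ and $P$. Since $K_t-K_{t'}$ is invertible, the intercepts show that the means agree as well.

Let $\mathcal T$ be the finite set consisting of $a$, $b$, the left endpoints of the tracks, and their meeting times. Let $L$ be a connected component of $(a,b)\setminus\mathcal T$.

Let $t^*>a$ be the first time in $[a,b]$ at which $C(t,t)$ is singular under $\mathbb G$, and put $t^*=\infty$ if there is none. On $L\cap(a,t^*)$, the conditional law of $X_a$ given $X_t$ is continuous in $t$ and has invertible slope. At a dense set of times it lies on one of finitely many disjoint tracks. By connectedness, it follows a single track $\alpha$.

**No degeneracy.** Suppose $t^*\in L$. On $L\cap(a,t^*]$ we have

$$K_{\alpha,t}\,C(t,t)\,K_{\alpha,t}^\top=C(a,a)-S_{\alpha,t}.$$

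The least eigenvalue of the right side is strictly decreasing in $t$, and it vanishes at $t^*$. There are finitely many choices of $\alpha$ and of $C(a,a)$. So whenever $t^*$ is finite, it lies in a fixed finite set. By (P), $\mu$-almost every $\mathbb G$ is nondegenerate on that set. Hence $t^*=\infty$ almost surely.

**Common bridges.** For $s<t$ in $L$, formula (11) at time $t$ is the composition of the backward transition from $t$ to $s$ with (11) at time $s$. Since $K_{\alpha,s}$ is invertible, this determines the backward transition. With $Q_t=Q_\alpha+A_t$, it is

$$X_s\mid X_t=y\ \sim\ \mathcal N\bigl(m'_\alpha+Q_sQ_t^{-1}(y-m'_\alpha),\;Q_s-Q_sQ_t^{-1}Q_s\bigr).$$

This is also the backward transition of the process with marginals $\mathcal N(m'_\alpha,Q_t)$ and the same independent increments as $\bar{\mathbb G}$. So $\mathbb G$ and $\bar{\mathbb G}$ have the same bridges inside $L$. By continuity, they have the same bridges on its closure.

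**Conclusion.** Cover $[0,T]$ by finitely many of the neighbourhoods $[a,b]$. We obtain times $0=s_0<\dots<s_k=T$ such that $\mu$-almost all $\mathbb G$ are Gauss–Markov laws with the same bridges on each $[s_{i-1},s_i]$. Each such $\mathbb G$ is determined by its pair laws at consecutive times $s_i$. By (P), $\mu$ is finitely supported.

Fix an atom $\mathbb G$ of $\mu$. Then

$$d\mathbb P/d\mathbb G=U(X_{s_0},\dots,X_{s_k}),\qquad U\in\mathcal E^+.$$

Both laws are Markov at any time in $(s_{i-1},s_i)$, and their joint densities are positive and continuous. So $U$ is a function of $(x_0,\dots,x_{i-1})$ times a function of $(x_i,\dots,x_k)$. This holds for every $i$, and hence $U=\prod_ig_i(x_i)$. Freezing the other variables shows that $g_i\in\mathcal E^+$.

Finally, move one term of each $g_i$ into $\mathbb G$. The one-term factors become constants, and (2) follows. ∎

The last step also shows that any path component can serve as $\mathbb G$ in (2).

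## Appendix B: Proofs for Section V

### B.1 Corollary 2

If $|p_t|=1$ for some $t$, then (3) gives $n=0$.

Now suppose $p_t$ is constant and there is a gate at $\tau$. The marginal of each path component moves continuously within the finite set of components of $p_0$, so it is constant.

Take two path components that differ only in the term chosen at $\tau$. Their marginals at $\tau$ differ. For any $t\ne\tau$, they have the same kernel for $X_t$ given $X_\tau$, and both marginals are invariant under it. This is impossible, because a kernel with a positive density has at most one invariant probability. ∎

### B.2 Proposition 3

Suppose $\sum_k\pi_k\mathcal N(m_k,\Sigma_k)$ is composite. Then the exponents

$$q_k(x)=-\tfrac12x^\top(\Sigma_k-S)^{-1}x+x^\top(\Sigma_k-S)^{-1}m_k$$

form a sumset of two sets with at least two elements each. This requires $M\ge3$. If the $\Sigma_k$ are equal, the $m_k$ form such a sumset too.

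In general, order the exponents lexicographically by their coefficients. Take $a>a'$ in the first set and $b>b'$ in the second. After relabelling, $q_1=a+b$ equals $q_j+q_k-q_l$ for some $j,k,l\ne1$. So $(m_1,\Sigma_1)$ is a smooth function of $S$ and of the other components. The matrix $S$ has $d$ fewer free entries than $(m_1,\Sigma_1)$. The composite parameters therefore lie in finitely many null sets.

Finally, let $p_T$ be prime. There is at least one gate, since $|p_T|\ge2$. Let $g_n$ be the last. Then $p_{\tau_n}=Fg_n$ with $F\in\mathcal E^+$, and the count in A.1 gives $|F|\ge2$ if $n\ge2$. Moreover, $X_T$ is an invertible affine image of $X_{\tau_n}$ plus independent Gaussian noise. So $n\ge2$ would make $p_T$ composite. ∎

### B.3 Theorem 4

Let $\mathbb W$ be the law of $x_0+\int\sqrt\kappa\,dW$. We use the following standard fact [18]. A law with a square-integrable drift has finite entropy relative to $\mathbb W$, and a law of finite entropy has a square-integrable adapted drift. In particular, $\mathbb P\ll\mathbb W$.

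Apply Theorem 1 on $[\varepsilon,T]$, and put $M=|p_T|$. By (3), there are at most $M-1$ gates and at most $2^{M-1}$ path components. The number of path components is nondecreasing as $\varepsilon\downarrow0$, so it stabilizes. The path components then extend consistently to Gaussian Markov laws on $[0,T]$, each bounded by a multiple of $\mathbb P$. Let $\mathbb G$ be one of them.

Given $\mathbb G$, the factors in (2) are unique up to constants. Restricting from $[\varepsilon',T]$ to $[\varepsilon,T]$ does not change the factors at times after $\varepsilon$. So for small $\varepsilon$, the density of $\mathbb P$ on $[\varepsilon,T]$ is

$$h_\varepsilon(X_\varepsilon)\prod_ig_i(X_{\tau_i}),$$

with fixed gates $g_i$ and fixed times $\tau_i>0$.

By martingale convergence, $d\mathbb G/d\mathbb P=Z/\prod_ig_i(X_{\tau_i})$, where $Z=\lim1/h_\varepsilon(X_\varepsilon)$ along a sequence $\varepsilon\downarrow0$. The variable $Z$ is measurable with respect to the germ field at time $0$. Blumenthal's zero–one law and $\mathbb P\ll\mathbb W$ make it constant. This proves (2).

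Since $\mathbb G$ is bounded by a multiple of $\mathbb P$, it has finite entropy, and hence a square-integrable drift. For almost every $t$, that drift is the $L^2$ limit of $h^{-1}\mathbb E_{\mathbb G}[X_{t+h}-X_t\mid\mathcal F_t]$ as $h\downarrow0$. It is therefore affine in $X_t$. The last claim is Proposition 3, applied on $[\varepsilon,T]$. ∎

### B.4 Theorem 5

Suppose the process exists. By Proposition 3, it has one gate, at some time $\tau$. Take $Y=X_\tau$. Given $Y$, the process is distributed as under $\mathbb G$. Gaussian regression gives the required representation, with

$$L_0=C(0,\tau)C(\tau,\tau)^{-1},\qquad L_1=C(T,\tau)C(\tau,\tau)^{-1}.$$

Both determinants are positive by (1).

Conversely, write $Y=Y'+\mathcal N(0,\varepsilon I)$, where $Y'$ has a GM law, and absorb the extra noise into the $Z_i$. We may thus assume that $Z_0$ and $Z_1$ are nondegenerate.

Start from $Y$ at time $T/2$, and run independent Brownian motions backward and forward in time. Choose their constant drifts and covariances so that the total increments have the laws of $L_0^{-1}Z_0$ and $L_1^{-1}Z_1$. This process is pairwise-GM. Multiply it by a continuous path of invertible matrices from $L_0$ to $L_1$. ∎

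### B.5 Theorem 6

Let $[s,t]\subset(a,b)$ contain no gate. For almost every pair of endpoints, the bridge of $\mathbb P$ on $[s,t]$ is Gaussian. Its density with respect to the Gaussian bridge of $\mathbb Q$ is proportional to $e^{-\Phi}$, where

$$\Phi(\omega)=\int_s^tV_r(\omega_r)\,dr.$$

Equivalent Gaussian measures have the same Cameron–Martin space. Here that space contains every smooth $h$ vanishing at $s$ and $t$. By the Cameron–Martin formula for the two measures, the second difference $\Delta_h^2\Phi$ is almost surely constant. So $\Delta_h^3\Phi=0$ almost surely. By continuity and full support, this holds for every continuous path with the given endpoints.

Fix $s<r<r'<t$ and $x,v\in\mathbb R^d$. Take $\omega=x$ on $[r,r']$, and let $h$ tend boundedly to $v\mathbf 1_{[r,r']}$. We obtain

$$\int_r^{r'}\Delta_v^3V_u(x)\,du=0.$$

Hence $\Delta_v^3V_u=0$ for all $v$ and all $u\in(s,t)$. A continuous function whose third differences all vanish is a polynomial of degree at most two. There are finitely many gates, so the conclusion extends to $[a,b]$ by continuity. ∎
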